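# Optimal stability bounds for graphon and graph neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) that runs on a random graph is affected by errors in the graph model and by the randomness of the edges. For graphon models, we determine the worst-case size of both effects up to absolute constants. Consider a GNN of depth $L$ and width $F$ with $A_2$-Lipschitz filters, on graphs of expected degree at most $d$. A graphon perturbation of size $\varepsilon$ changes its output by $O(LF^{L-1}A_2(\varepsilon+d^{-1/2}))$ times the norm of the input. The bound involves no eigengaps, passing bands, higher derivatives or logarithms. When $d$ is at least logarithmic in the number of nodes, it holds with high probability for all networks and inputs at once. For a fixed network and input, it holds in mean square for every $d\ge1$. We prove a matching lower bound. We also show that adversarial perturbations of operator norm $\varepsilon$ can cost $\varepsilon\log(1/\varepsilon)$, closing a gap left by Aleksandrov and Peller.

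**Index terms:** graph neural networks, stability, graphons, Lipschitz functions of operators

## 1. Introduction

Graph neural networks (GNNs) process network data by composing pointwise nonlinearities with filters, which are functions of a matrix that represents the graph. That matrix is rarely known exactly. If the graph is drawn from a graphon [2], the graphon may be misspecified, and two draws from the same graphon have different edges. How much can these changes move the output? Which properties of the filters determine the answer?

Ruiz, Wang and Ribeiro [1, Theorem 3] studied these questions for dense $n$-node graphs drawn from Lipschitz graphons at $L^2$ distance at most $\varepsilon$. For $A_2$-Lipschitz filters that are constant on a band $(-c,c)$, their bound is
$$
\|y_n'-y_n\|\le LF^{L-1}\Big(A_2+\frac{\pi n_c}{\delta_c}\Big)\Big(\varepsilon+\frac{B_0+4\sqrt{\log(2n/\xi)}}{\sqrt n}\Big)\|x_n\| \tag{1}
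$$
with probability $1-\xi$. Here $n_c$ counts the eigenvalues outside the band, $\delta_c$ is an eigengap that may vanish, and $B_0$ depends on the Lipschitz constants of the graphons.

We replace (1) by
$$
\|y_n'-y_n\|\le LF^{L-1}A_2\Big(\varepsilon+\frac{2A_3}{n}+\frac{C}{\sqrt n}\Big)\|x_n\| \tag{2}
$$
with probability $1-e^{-n}$, where $C$ is absolute and $A_3$ is the Lipschitz constant of the perturbation. The filters may vary anywhere, and the graphon needs no regularity.

We treat graphon neural networks first (Theorem 1), then deterministic graphs (Theorem 2), and then stochastic graphs (Theorem 3, our main result). Theorem 4 reaches graphs of bounded expected degree, and Theorem 5 shows that the dependence on $L$, $F$, $A_2$, $\varepsilon$ and the degree is optimal. Two conclusions follow: (i) the only price of spectral discriminability is the slope of the filters, and (ii) edge noise is less harmful, by a logarithmic factor, than an adversarial perturbation of the same operator norm.

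Several works have developed bounds like (1). Ruiz, Chamon and Ribeiro [4] allow filters to vary inside the band, but keep the eigengap and add a term that does not decay with $n$; see also [5]. Maskey, Levie and Kutyniok [6] avoid eigengaps for filters with a Lipschitz derivative, an assumption also made in [7]. Keriven, Bietti and Vaiter [8] obtain the rate $d^{-1/2}$ for analytic filters of the normalized Laplacian when $d\gtrsim\log n$. Their constants depend on the power series coefficients, and they ask for a better dependence on the filters. Mean-square bounds under random edge losses, with a constant that grows with $n$, appear in [9].

For filters that are only Lipschitz, the strongest tools we know come from operator theory. The Hilbert–Schmidt inequality [11], applied to GNNs by Koke [10], handles $L^2$ perturbations. It gives no decay for edge noise, whose Hilbert–Schmidt norm is not small. The operator norm estimate of Aleksandrov and Peller [12], combined with [14], gives the rate $d^{-1/2}\log d$ for $d\gtrsim\log n$. They showed that their estimate must lose at least the square root of a logarithm, and left its sharpness open [13]. We show that it is sharp, so (2) cannot follow from the norm of the noise alone. Our proof uses a new inequality (Lemma 3) that also measures the noise on the leading eigenspaces.

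## 2. Preliminary Definitions

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm of a signal and for the norm of an operator. The Hilbert–Schmidt (Frobenius) norm is $\|\cdot\|_{\rm HS}$. For a random vector, $\|v\|_{\rm rms}=(\mathbb E\|v\|^2)^{1/2}$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1. Graph neural networks

An undirected graph on $n$ nodes is represented by a real symmetric matrix $S$, its graph shift operator (GSO). A filter is a function $h:\mathbb R\to\mathbb R$. It maps a signal $x\in\mathbb R^n$ to $h(S)x$, where $h$ is applied to the eigenvalues of $S$. Polynomials give the usual graph convolutions.

A GNN with filters $\mathcal H=\{h_\ell^{fg}\}$ and pointwise activation $\sigma$ computes
$$
x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}h_\ell^{fg}(S)\,x_{\ell-1}^g\Big),\qquad 1\le f\le F_\ell,\quad 1\le\ell\le L. \tag{3}
$$
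As in [1], we take $F_0=F_L=1$ and $F_\ell=F$ otherwise. The input is $x=x_0^1$ and the output is $\Phi(\mathcal H;S;x)=x_L^1$.

### 2.2. Graphon signal processing

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It acts on signals $X\in L^2[0,1]$ through the self-adjoint operator $(T_WX)(v)=\int_0^1W(u,v)X(u)\,du$, which satisfies $\|T_W\|_{\rm HS}=\|W\|_{L^2}\le1$.

Let $u_i=(i-1)/n$. The *deterministic graph* of $W$ has GSO
$$[\bar S_n]_{ij}=W(u_i,u_j)/n .$$
Fix a degree parameter $d\in[1,n]$. The *stochastic graph* contains each edge $\{i,j\}$, $i\le j$, independently with probability $(d/n)W(u_i,u_j)$. Its GSO $S_n$ is the adjacency matrix divided by $d$, so that $\mathbb ES_n=\bar S_n$. The case $d=n$ is the model of [1], where filters are likewise evaluated at adjacency eigenvalues divided by $n$. The noise $E=S_n-\bar S_n$ satisfies
$$
|E_{ij}|\le\frac1d,\qquad \mathbb EE_{ij}^2\le\frac1{nd},\qquad\text{and moreover}\quad\|\bar S_n\|_{\rm HS}\le1. \tag{4}
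$$

Let $I_i=[u_i,u_i+1/n)$. A graph signal $x_n$ induces the step function $X_n$ equal to $[x_n]_i$ on $I_i$, and $\|X_n\|=\|x_n\|/\sqrt n$. The deterministic graph induces the graphon $\bar W_n$ equal to $W(u_i,u_j)$ on $I_i\times I_j$. On step functions, $T_{\bar W_n}$ acts as $\bar S_n$.

## 3. Graphon Neural Networks

Replacing $S$ by $T_W$ in (3) gives the graphon neural network (WNN) $\Phi(\mathcal H;W;X)$ of [3]. It isolates the effect of a model perturbation from that of sampling.

### 3.1. Stability of WNNs

Let $W$ and $W'=W+A$ be graphons. We use two assumptions from [1].

**AS1.** Every filter satisfies $|h|\le1$ and $|h(\lambda)-h(\mu)|\le A_2|\lambda-\mu|$.

**AS2.** The activation $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.

It is enough to check AS1 on an interval containing the spectra involved, since $h$ can be continued by constants. For graphons and for $d=n$, the interval $[-1,1]$ suffices.

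**Theorem 1 (WNN stability).** *Let $Y=\Phi(\mathcal H;W;X)$ and $Y'=\Phi(\mathcal H;W';X)$, and assume AS1–AS2.*

*(i) If $\|A\|_{L^2}\le\varepsilon$, then $\|Y'-Y\|\le LF^{L-1}A_2\,\varepsilon\|X\|$.*

*(ii) If $\|T_A\|\le\varepsilon\le1/2$, then $\|Y'-Y\|\le CLF^{L-1}A_2\,\varepsilon\log(1/\varepsilon)\|X\|$.*

*(iii) There are a constant $c_0>0$ and a single $1$-Lipschitz filter $h$ with $|h|\le1$ such that, for every $\varepsilon\in(0,1/2]$, some smooth graphons $W,W'$ satisfy*
$$\|T_{W'}-T_W\|\le\varepsilon,\qquad \|h(T_{W'})-h(T_W)\|\ge c_0\,\varepsilon\log(1/\varepsilon).$$

The proof is in Appendix A. Parts (i) and (ii) are direct applications of known inequalities [10–12]. Part (i) already removes the band and the term $\pi n_c/\delta_c$ from [1, Theorem 1]. The new statement is (iii). It improves the lower bound $\varepsilon\sqrt{\log(1/\varepsilon)}$ of [13] and shows that (ii) is sharp for a single linear layer.

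## 4. Graph Neural Network Stability

Let $\bar S_n,S_n$ be obtained from $W$, and $\bar S_n',S_n'$ from $W'=W+A$. The size of the perturbation at the nodes is
$$\varepsilon_n=\|\bar S_n'-\bar S_n\|_{\rm HS}=\Big(\frac1{n^2}\sum_{i,j}A(u_i,u_j)^2\Big)^{1/2}.$$
The next assumption serves only to compare $\varepsilon_n$ with $\|A\|_{L^2}$.

**AS3.** $|A(u,v)-A(u',v')|\le A_3(|u-u'|+|v-v'|)$.

**Theorem 2.** *Let $\bar y_n=\Phi(\mathcal H;\bar S_n;x_n)$ and $\bar y_n'=\Phi(\mathcal H;\bar S_n';x_n)$. Under AS1–AS2,*
$$\|\bar y_n'-\bar y_n\|\le LF^{L-1}A_2\,\varepsilon_n\|x_n\|.$$
*If AS3 holds and $\|A\|_{L^2}\le\varepsilon$, then $\varepsilon_n\le\varepsilon+2A_3/n$.*

*Proof.* The first claim follows from Propositions 1 and 2 in Appendix A. For the second, $\varepsilon_n$ is the $L^2$ norm of $\bar W_n'-\bar W_n$, which differs from $A$ by at most $2A_3/n$ pointwise. ∎

We now turn to stochastic graphs. Write $y_n=\Phi(\mathcal H;S_n;x_n)$ and $y_n'=\Phi(\mathcal H;S_n';x_n)$. The two graphs may be independent or coupled in any way. For $\xi\in(0,1)$, set
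$$r=\frac1{\sqrt d}+\frac{\sqrt{\log(2n/\xi)}}{d}.$$

**Theorem 3 (GNN stability).** *Let $W,W'$ be arbitrary graphons. With probability at least $1-\xi$,*
$$\|y_n'-y_n\|\le LF^{L-1}A_2\,(\varepsilon_n+Cr)\,\|x_n\|$$
*holds simultaneously for all $L,F,A_2$, all networks satisfying AS1–AS2, and all inputs $x_n$. In particular, if $d\ge\log n$, then with probability at least $1-e^{-d}$,*
$$\|y_n'-y_n\|\le LF^{L-1}A_2\Big(\varepsilon_n+\frac C{\sqrt d}\Big)\|x_n\|.$$

*Proof.* The main step is the following lemma, proved in Appendix B.

**Lemma 1.** *With probability at least $1-\xi$, every $1$-Lipschitz function $h:\mathbb R\to\mathbb R$ satisfies $\|h(S_n)-h(\bar S_n)\|\le Cr$.*

Apply the lemma to each graph with $\xi/2$ in place of $\xi$, which increases $r$ by a factor of at most $\sqrt2$. We have
$$
\|y_n'-y_n\|\le\|y_n'-\bar y_n'\|+\|\bar y_n'-\bar y_n\|+\|\bar y_n-y_n\|. \tag{5}
$$
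Theorem 2 bounds the middle term. Proposition 2 with $\gamma=CA_2r$ bounds the other two. If $d\ge\log n$ and $\xi=e^{-d}$, then $r\le3/\sqrt d$. ∎

Taking $d=n$ and using AS3 gives (2). The event in Theorem 3 does not depend on the network or the input. The theorem therefore covers filters trained on the sampled graphs and inputs computed from them.

When $d$ is much smaller than $\log n$, nodes of high degree can make $\|E\|$ much larger than $d^{-1/2}$. The rate nevertheless survives for a fixed network and input.

**Theorem 4.** *Fix a network satisfying AS1–AS2 and an input $x_n$. For all graphons $W,W'$ and all $d\in[1,n]$,*
$$\|y_n'-y_n\|_{\rm rms}\le LF^{L-1}A_2\Big(\varepsilon_n+\frac{24}{\sqrt d}\Big)\|x_n\|.$$

*Proof.* We use the following lemma, proved in Appendix C.

**Lemma 2.** *For every fixed $1$-Lipschitz $h$ and every fixed $x$, we have $\|(h(S_n)-h(\bar S_n))x\|_{\rm rms}\le12\|x\|/\sqrt d$.*

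Bound the outer terms of (5) by the mean-square part of Proposition 2 with $\gamma=12A_2/\sqrt d$, and the middle term by Theorem 2. ∎

Both lemmas hold for any symmetric matrix $\bar S_n$ with entries in $[0,1/n]$. Hence Theorems 3 and 4 also hold for graphs without loops, and for any other points $u_i$ shared by the two graphs.

Lemma 1 also removes the eigengap and the non-decaying term from transferability bounds of the type proved in [4].

**Corollary 1.** *Let $W$ be $A_1$-Lipschitz in the sense of AS3. Let $Y=\Phi(\mathcal H;W;X)$, and let $X_n,Y_n$ be induced by $x_n,y_n$. With probability at least $1-\xi$, for all inputs and all networks satisfying AS1–AS2,*
$$\|Y_n-Y\|\le LF^{L-1}A_2\Big(\frac{2A_1}n+Cr\Big)\|X_n\|+F^{L-1}\|X_n-X\|.$$

*Proof.* Lemma 1 and Proposition 2 compare $y_n$ with $\bar y_n$, which induces $\Phi(\mathcal H;\bar W_n;X_n)$. Propositions 1 and 2 compare the latter with $Y$, since $\|\bar W_n-W\|_{L^2}\le2A_1/n$. ∎

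These results change the trade-off between stability and discriminability suggested by (1). Widening the passing band has no cost, and neither do repeated or clustered eigenvalues. A filter that separates frequencies at distance $\Delta$ needs slope of order $1/\Delta$. Such a filter is stable to edge noise once $\Delta\gg d^{-1/2}$, even near zero, where the graphon eigenvalues accumulate.

## 5. Extremal Examples

Constant graphons already show that the bounds above have the right order.

**Theorem 5.** *Let $n,L,F\ge1$, $d\in[1,n]$, $A_2>0$ and $\varepsilon\in[0,1]$. There are constant graphons with $|W'-W|\le\varepsilon$, a network satisfying AS1–AS2, and an input $x_n\neq0$ such that, for independently drawn graphs,*
$$\|y_n'-y_n\|_{\rm rms}\ge\frac{F^{L-1}}{500}\min\Big\{1,\;LA_2\Big(\varepsilon+\frac1{\sqrt d}\Big)\Big\}\|x_n\|.$$

The proof is in Appendix D. Every output has norm at most $F^{L-1}\|x_n\|$. Thus Theorems 4 and 5 show that the worst root-mean-square change, over unit inputs and perturbations with $\varepsilon_n\le\varepsilon$, lies between $1/500$ and $24$ times
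$$F^{L-1}\min\{1,\;LA_2(\varepsilon+d^{-1/2})\}$$
for all values of the parameters. For $d\ge\log n$, Theorem 3 achieves the same order uniformly over networks and inputs.

## 6. Conclusions

We have determined, up to absolute constants, the worst-case stability of GNNs with Lipschitz filters on graphs drawn from graphons. It depends only on the depth, the width, the filter slope, the perturbation size and the degree. The logarithm that Lipschitz filters can lose under adversarial perturbations does not appear under edge sampling. Our results concern the scaled adjacency matrix; we have not treated degree-normalized shift operators.

## Appendix A. Proof of Theorem 1

We first record a classical inequality and the layer recursion used in [1].

**Proposition 1** (see [11]). *If $T,T'$ are compact self-adjoint operators and $h$ is $a$-Lipschitz, then $\|h(T')-h(T)\|_{\rm HS}\le a\|T'-T\|_{\rm HS}$.*

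*Proof.* In orthonormal eigenbases $\{\varphi_j\}$ of $T$ and $\{\varphi_i'\}$ of $T'$,
$$|\langle\varphi_i',(h(T')-h(T))\varphi_j\rangle|=|h(\lambda_i')-h(\lambda_j)|\,|\langle\varphi_i',\varphi_j\rangle|\le a|\langle\varphi_i',(T'-T)\varphi_j\rangle|.$$
Square and sum over $i,j$. ∎

**Proposition 2.** *Assume AS1–AS2. Let $y,y'$ be the outputs of (3) with shift operators $T,T'$ and inputs $x,x'$. Suppose that $\|(h(T')-h(T))v\|\le\gamma\|v\|$ for all $h\in\mathcal H$ and all $v$. Then*
$$\|y'-y\|\le LF^{L-1}\gamma\|x\|+F^{L-1}\|x'-x\|.$$
*If only $T'$ is random and the hypothesis holds in $\|\cdot\|_{\rm rms}$ for every fixed $v$, then the conclusion holds in $\|\cdot\|_{\rm rms}$.*

*Proof.* Let $s_\ell=\sum_f\|x_\ell^f\|$ and $e_\ell=\sum_f\|x_\ell'^f-x_\ell^f\|$. By AS1–AS2,
$$s_\ell\le F_\ell s_{\ell-1},\qquad e_\ell\le F_\ell e_{\ell-1}+\sum_{f,g}\|(h_\ell^{fg}(T')-h_\ell^{fg}(T))x_{\ell-1}^g\|.$$
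Thus $e_\ell\le F_\ell(e_{\ell-1}+\gamma s_{\ell-1})$, and induction gives $e_\ell\le F_1\cdots F_\ell(e_0+\ell\gamma s_0)$. In the random case, the features $x_{\ell-1}^g$ are deterministic, so Minkowski's inequality gives the same recursion for $(\mathbb Ee_\ell^2)^{1/2}$. ∎

**Parts (i) and (ii).** Part (i) follows from Propositions 1 and 2. For (ii), we use the following estimate from [12], restated in [13, Section 1]. If $T,T'$ are self-adjoint with spectra in $[-1,1]$, $\|T'-T\|\le\varepsilon\le2$, and $h$ is $a$-Lipschitz, then
$$\|h(T')-h(T)\|\le Ca\,\varepsilon\,(1+\log(2/\varepsilon)).$$
Proposition 2 now gives (ii).

**Part (iii).** We build a filter whose slope changes sign from one scale of a Cantor set to the next.

*The filter.* For a binary sequence $\omega$, put
$$\lambda_\omega=\sum_{m\ge1}\omega_m4^{-m},\qquad h(\lambda_\omega)=\frac12\sum_{m\ge1}(-1)^m\omega_m4^{-m}.$$
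Suppose that $\omega,\omega'$ first differ at position $m$, with $\omega_m=1$. Then both $\lambda_\omega-\lambda_{\omega'}$ and $2(-1)^m(h(\lambda_\omega)-h(\lambda_{\omega'}))$ lie in $4^{-m}[2/3,4/3]$. Hence
$$
\frac14\le(-1)^m\,\frac{h(\lambda_\omega)-h(\lambda_{\omega'})}{\lambda_\omega-\lambda_{\omega'}}\le1. \tag{6}
$$
So $h$ extends to a $1$-Lipschitz function on $\mathbb R$ with $|h|\le1/6$. Also, $h(4^{-k}\lambda_\omega)=(-4)^{-k}h(\lambda_\omega)$.

*A commutator.* Fix $k\ge1$. Index coordinates by $\omega\in\{0,1\}^k$, padded with zeros, and let $B=\operatorname{diag}(\lambda_\omega)$, so that $\|B\|\le1/3$. For $0\le m\le k$, let $\Pi_m$ be the orthogonal projection that averages over positions $m+1,\dots,k$.

The matrix $G_m=2\Pi_{m-1}-\Pi_m$ has entry $2^{m-k}$ where $\omega,\omega'$ first differ at $m$, and zero elsewhere. Its rows sum to one. On the range of $\Pi_j-\Pi_{j-1}$, it acts as $0$, $-1$ or $1$ according as $m<j$, $m=j$ or $m>j$. On the range of $\Pi_0$, it acts as $1$. Therefore
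$$V=\sum_{m=1}^k(-1)^mG_m\quad\text{satisfies}\quad\|V\|\le2.$$

Define the skew-symmetric matrix $Z$ by $Z_{\omega\omega'}=V_{\omega\omega'}/(\lambda_{\omega'}-\lambda_\omega)$ for $\omega\ne\omega'$. Then $[Z,B]=ZB-BZ=V$. The absolute row sums give $\|Z\|\le\frac32\sum_{m=1}^k4^m\le2\cdot4^k$. By (6), $[Z,h(B)]\ge\frac14\sum_mG_m$ entrywise. Testing on the constant vector gives
$$\|[Z,h(B)]\|\ge k/4.$$

*A perturbation.* We pass from commutators to differences by the standard conjugation argument. Let $\delta=16^{-k}/32$, $U=e^{\delta Z}$ and $B'=UBU^{\mathsf T}$. For $\|M\|\le1/3$, Taylor's formula gives
$$\|UMU^{\mathsf T}-M-\delta[Z,M]\|\le2\delta^2\|Z\|^2\|M\|\le\delta/12.$$
Taking $M=B$ and $M=h(B)$, we obtain $\|B'-B\|\le3\delta$ and $\|h(B')-h(B)\|\ge k\delta/6$.

*The graphons.* Let $\psi(u)$ be the vector with entries $\sqrt2\cos(\pi ju)$, $1\le j\le2^k$. Set
$$W(u,v)=\tfrac12+4^{-k}\psi(u)^{\mathsf T}B\psi(v),$$
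and define $W'$ from $B'$ in the same way. Since $\|\psi(u)\|^2\le2^{k+1}$, both take values in $[1/6,5/6]$. In a common orthonormal basis, their operators are $\frac12\oplus4^{-k}B\oplus0$ and $\frac12\oplus4^{-k}B'\oplus0$. By the scaling property of $h$,
$$\|T_{W'}-T_W\|\le64^{-k},\qquad\|h(T_{W'})-h(T_W)\|\ge k\,64^{-k}/192.$$
Choose $k=\lceil\log_{64}(1/\varepsilon)\rceil$, so that $\varepsilon/64\le64^{-k}\le\varepsilon$. ∎

## Appendix B. Proof of Lemma 1

We begin with a deterministic inequality. Smoothing $h$ at the scale of the perturbation is an idea of Aleksandrov and Peller [12], as is the observation that second-order terms can be summed over scales without a logarithm. Our representation of $h$ is a Calderón reproducing formula, used in the manner of the Helffer–Sjöstrand calculus [16]. The additional ingredient is the bound (8) on the first-order term.

**Lemma 3.** *Let $B$ be a real symmetric matrix and let $\eta>0$. Let $P_t$ be the spectral projection of $B$ onto $\{|\lambda|>t\}$. There is a seminorm $\Psi\le\|\cdot\|_{\rm HS}$, depending only on $B$ and $\eta$, such that for every real symmetric $E$ and every $1$-Lipschitz $h$,*
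$$
\|h(B+E)-h(B)\|\le6\eta+\frac{3\|E\|^2}\eta+\Psi(E), \tag{7}
$$
$$
\Psi(E)\le24\|E\|+21\int_\eta^\infty\|P_tEP_t\|\,\frac{dt}t. \tag{8}
$$

*Proof.* Changing $h$ outside an interval that contains both spectra, we may assume that it is compactly supported and still $1$-Lipschitz. Then $h,h'\in L^2$, so $\hat h\in L^1$.

*Step 1: smoothing.* Let $p_\beta(s)=\beta/(\pi(s^2+\beta^2))$ be the Poisson kernel, and put $w_\beta=-4\beta\,p_\beta'*h'$. Since $\|p_\beta'\|_{L^1}=2/(\pi\beta)$,
$$|w_\beta|\le\kappa:=8/\pi.$$
The Fourier transform of $p_\beta*w_\beta$ is $4\beta\tau^2e^{-2\beta|\tau|}\hat h(\tau)$. For $\tau\ne0$, this multiplier integrates to $1$ over $\beta\in(0,\infty)$. Fourier inversion and Fubini's theorem give $h=\int_0^\infty p_\beta*w_\beta\,d\beta$. Define
$$h_\eta=\int_\eta^\infty p_\beta*w_\beta\,d\beta,\qquad\text{so that}\quad|h-h_\eta|\le\kappa\eta.$$
The multiplier that takes $h$ to $h_\eta$ is $(1+2\eta|\tau|)e^{-2\eta|\tau|}$. It is the Fourier transform of the probability density $16\eta^3/(\pi(s^2+4\eta^2)^2)$. Hence $h_\eta$ is smooth and $1$-Lipschitz.

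For a scalar or matrix function $N$ of $z=s+i\beta$, write
$$\mathcal I[N]=\frac1\pi\int_\eta^\infty\!\!\int_{\mathbb R}w_\beta(s)\operatorname{Im}N(z)\,ds\,d\beta,$$
with the imaginary part taken entrywise. Since $w_\beta=-4\beta\,p_\beta''*h$ has $L^1$ norm $O(1/\beta)$, this converges absolutely whenever $\|N(z)\|=O(1/\beta)$, as is the case below. For real symmetric $M$, the spectral theorem gives
$$
h_\eta(M)=\mathcal I[(M-z)^{-1}],\qquad\int_{\mathbb R}\|(M-z)^{-1}x\|^2ds=\frac\pi\beta\|x\|^2. \tag{9}
$$
The second identity also holds with $\bar z$ in place of $z$.

*Step 2: linearization.* Put $R=(B-z)^{-1}$ and $\tilde R=(B+E-z)^{-1}$. The resolvent identity $\tilde R-R=-RER+\tilde RERER$ gives
$$
h(B+E)-h(B)=D_h(E)+\mathcal I[\tilde RERER]+N_0, \tag{10}
$$
where $D_h(E)=-\mathcal I[RER]$ and $\|N_0\|\le2\kappa\eta$. Apply the middle term to a real vector $x$ and pair it with a real unit vector. Cauchy–Schwarz in $s$, with (9) applied to $\tilde R^*$, yields
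$$
\|\mathcal I[\tilde RERER]x\|\le\frac\kappa\pi\int_\eta^\infty\Big(\frac\pi\beta\int_{\mathbb R}\|ERERx\|^2ds\Big)^{1/2}d\beta. \tag{11}
$$
By $\|ERE\|\le\|E\|^2/\beta$ and (9), this is at most $\kappa\|E\|^2\|x\|/\eta$.

Let $h_\eta^{[1]}(\lambda,\mu)$ be the divided difference of $h_\eta$, equal to $h_\eta'(\lambda)$ when $\lambda=\mu$. By (9),
$$
h_\eta^{[1]}(\lambda,\mu)=-\mathcal I\big[(\lambda-z)^{-1}(\mu-z)^{-1}\big],\qquad|h_\eta^{[1]}|\le1. \tag{12}
$$
Thus, in an eigenbasis of $B$, the map $D_h$ multiplies the $(i,j)$ entry of $E$ by $h_\eta^{[1]}(\lambda_i,\lambda_j)$. In particular, $\|D_h(E)\|\le\|E\|_{\rm HS}$. Define
$$\Psi(E)=\sup_h\|D_h(E)\|,$$
where the supremum is over compactly supported $1$-Lipschitz functions. This is a seminorm bounded by $\|E\|_{\rm HS}$, and (7) follows because $\kappa<3$.

*Step 3: the first-order term.* Let $K=R+z^{-1}I=z^{-1}BR$. Then
$$-RER=z^{-1}RE+z^{-1}ER+z^{-2}E-KEK.$$
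With $q(\lambda)=h_\eta^{[1]}(\lambda,0)$, identity (12) gives
$$D_h(E)=q(B)E+Eq(B)-q(0)E-\mathcal I[KEK].$$
The first three terms have total norm at most $3\|E\|$.

For the last term, fix $\beta\ge\eta$ and set $t=\sqrt{\eta\beta}$, $P=P_t$ and $Q=I-P$. These projections commute with $K$. For a unit vector $x$, the two expressions for $K$ and (9) give, respectively,
$$\int_{\mathbb R}\|Kx\|^2ds\le\frac{4\pi}\beta,\qquad\int_{\mathbb R}\|QKx\|^2ds\le\frac{t^2}{\beta^2}\cdot\frac\pi\beta.$$
The same bounds hold for $K^*$. Split $E=PEP+PEQ+QE$. For unit vectors $v,x$, Cauchy–Schwarz gives
$$\int_{\mathbb R}|\langle v,KEKx\rangle|\,ds\le\frac{4\pi}\beta\Big(\|PEP\|+\frac t\beta\|E\|\Big).$$
Now integrate over $\beta$, using $d\beta/\beta=2\,dt/t$ and $\int_\eta^\infty t\beta^{-2}d\beta=2$. We obtain
$$\|\mathcal I[KEK]\|\le8\kappa\Big(\|E\|+\int_\eta^\infty\|P_tEP_t\|\frac{dt}t\Big).$$
Since $8\kappa<21$, this proves (8). ∎

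We also need two published concentration results.

**Proposition 3** ([14, Corollary 3.12 and Remark 3.13]). *Let $M$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Suppose that $\max_i\sum_j\mathbb EM_{ij}^2\le a^2$ and $|M_{ij}|\le b$. Then $\mathbb P(\|M\|\ge Ca+t)\le ne^{-t^2/(Cb^2)}$ for all $t\ge0$.*

**Proposition 4** ([15, Theorem 6.10]). *If $f$ is a convex $1$-Lipschitz function of independent $[0,1]$-valued random variables, then $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/2}$ for all $t>0$.*

*Proof of Lemma 1.* Apply Lemma 3 with $B=\bar S_n$, $E=S_n-\bar S_n$ and $\eta=r$. By (4), Proposition 3 applies with $a=d^{-1/2}$ and $b=1/d$. It gives $\|E\|\le Cr$ with probability at least $1-\xi/2$. Integrating its tail gives $\mathbb E\|E\|\le Cr$.

Next we bound the integral in (8). Since $\|B\|_{\rm HS}\le1$, the rank $k$ of $P_t$ is at most $t^{-2}$. If $k\ge1$, the unit sphere of its range has a $1/4$-net $\mathcal N$ with at most $9^k$ points, and
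$$\|P_tEP_t\|\le2\max_{v\in\mathcal N}|v^{\mathsf T}Ev|.$$
For a unit vector $v$, we have $v^{\mathsf T}Ev=\sum_{i\le j}c_{ij}E_{ij}$ with $\sum c_{ij}^2\le2$. Each $E_{ij}$ lies in an interval of length $1/d$, so Hoeffding's lemma gives $\mathbb Ee^{\theta v^{\mathsf T}Ev}\le e^{\theta^2/(4d^2)}$ for all real $\theta$. The sub-Gaussian maximal inequality then gives
$$\mathbb E\|P_tEP_t\|\le\frac{2\sqrt{\log(2\cdot9^k)}}d\le\frac{4\sqrt k}d\le\frac4{td}.$$
The final bound also holds when $k=0$. By (8) and $r^2\ge1/d$,
$$\mathbb E\Psi(E)\le Cr+\frac{84}{rd}\le Cr.$$

As a function of the edge indicators, $\Psi(E)$ is convex and $(\sqrt2/d)$-Lipschitz. By Proposition 4, with probability at least $1-\xi/2$,
$$\Psi(E)\le\mathbb E\Psi(E)+\frac{2\sqrt{\log(2/\xi)}}d\le Cr.$$
Neither event depends on $h$. On their intersection, (7) gives the lemma. ∎

## Appendix C. Proof of Lemma 2

We replace the bound on $\|E\|$ by a fourth-moment estimate.

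**Lemma 4.** *Let $E=S_n-\bar S_n$. For every deterministic complex matrix $R$ and complex vector $v$,*
$$\|EREv\|_{\rm rms}\le\frac2d\|R\|\|v\|.$$

*Proof.* Assume $\|R\|=\|v\|=1$. Write $E=\sum_e\zeta_eM_e$, where $e$ runs over pairs $i\le j$, $\zeta_e=E_{ij}$, and $M_e$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Then $\|M_e\|=1$ and $\sum_eM_e^2=nI$. Put $\nu_e=\mathbb E\zeta_e^2\le\nu:=1/(nd)$. We have
$$EREv=\sum_e\nu_eM_eRM_ev+\sum_e(\zeta_e^2-\nu_e)M_eRM_ev+\sum_{e<f}\zeta_e\zeta_f(M_eRM_f+M_fRM_e)v.$$
The random variables $1$, $\zeta_e^2-\nu_e$ and $\zeta_e\zeta_f$ are pairwise orthogonal, so the mean squares add.

The inner product of the first sum with a unit vector $u$ is at most $\nu\sum_e\|M_eu\|\|M_ev\|\le\nu n=1/d$ in modulus. Since $\mathbb E\zeta_e^4\le\nu/d^2$, the second sum has mean square at most $\nu n/d^2=d^{-3}$. The third has mean square at most
$$2\nu^2\sum_{e,f}\|M_eRM_fv\|^2\le2\nu^2n^2=2/d^2.$$
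As $d\ge1$, the total is at most $4/d^2$. ∎

*Proof of Lemma 2.* Let $\|x\|=1$. All spectra lie in $[-n,n]$, so we may replace $h$ by a fixed compactly supported $1$-Lipschitz function. Use (10) with $B=\bar S_n$ and $\eta=d^{-1/2}$.

Lemma 4 with $v=Rx$, followed by (9), gives
$$\mathbb E\int_{\mathbb R}\|ERERx\|^2ds\le\frac{4\pi}{d^2\beta^3}.$$
By (11) and Minkowski's inequality, $\|\mathcal I[\tilde RERER]x\|_{\rm rms}\le2\kappa/(d\eta)$.

For the linear term, let $(\lambda_i,\varphi_i)$ be orthonormal eigenpairs of $B$. By (12),
$$\varphi_i^{\mathsf T}D_h(E)x=\varphi_i^{\mathsf T}Ev_i,\qquad v_i=h_\eta^{[1]}(\lambda_i,B)x.$$
Each $v_i$ is deterministic, with $\|v_i\|\le1$. Therefore $\mathbb E(\varphi_i^{\mathsf T}Ev_i)^2\le\nu\sum_e(\varphi_i^{\mathsf T}M_ev_i)^2\le2\nu$. Summing over $i$ gives $\|D_h(E)x\|_{\rm rms}\le\sqrt{2/d}$.

The three terms of (10) contribute at most $(\sqrt2+4\kappa)/\sqrt d<12/\sqrt d$. ∎

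## Appendix D. Proof of Theorem 5

Let $g:\mathbb R\to[1/2,1]$ be $(LA_2/2)$-Lipschitz. Since $t\mapsto t^{1/L}$ is $(2/L)$-Lipschitz on $[1/2,1]$, the filter $h=g^{1/L}$ satisfies AS1. Take every filter equal to $h$ and let $\sigma$ be the identity. Then
$$\Phi(\mathcal H;S;x)=F^{L-1}g(S)x.$$
It remains to choose $g$, the graphons and a unit vector $x$.

*Case 1: $\varepsilon\ge24/\sqrt d$.* Take $W=0$, $W'=\varepsilon$, and let $x$ be a constant unit vector. Then $S_n=0$ and $\bar S_n'x=\varepsilon x$. Set
$$b=\min\Big\{\frac{LA_2}2,\frac1{2\varepsilon}\Big\},\qquad g(\lambda)=\frac12+b\min\{\max\{\lambda,0\},\varepsilon\}.$$
By Lemma 2,
$$\|(g(S_n')-g(S_n))x\|_{\rm rms}\ge b\varepsilon-\frac{12b}{\sqrt d}\ge\frac{b\varepsilon}2=\frac14\min\{1,LA_2\varepsilon\}.$$
This suffices, because $\varepsilon+d^{-1/2}\le25\varepsilon/24$.

*Case 2: $\varepsilon<24/\sqrt d$.* Take $W=W'=1/8$ and $\theta=10/\sqrt d$. Let $\phi(\lambda)=\max\{-\theta,\min\{\lambda,\theta\}\}$ and $\chi(\lambda)=\lambda-\phi(\lambda)$. The function $\chi$ is $1$-Lipschitz and satisfies $|\chi(\lambda)|\le\lambda^2/(4\theta)$. By Proposition 1,
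$$\|\chi(S_n)\|_{\rm HS}\le\|\bar S_n\|_{\rm HS}+\|\chi(E)\|_{\rm HS}\le\frac18+\frac{\|E^2\|_{\rm HS}}{4\theta}.$$
Lemma 4 with $R=I$ gives $\mathbb E\|E^2\|_{\rm HS}^2\le4n/d^2$. Since $n\ge d$, it follows that
$$(\mathbb E\|\chi(S_n)\|_{\rm HS}^2)^{1/2}\le\Big(\frac18+\frac1{20}\Big)\sqrt{\frac nd}=\frac7{40}\sqrt{\frac nd},$$
and the same holds for $S_n'$. With edge probability $p=d/(8n)$, independence gives
$$\mathbb E\|S_n'-S_n\|_{\rm HS}^2=\frac{2n^2p(1-p)}{d^2}\ge\frac7{32}\cdot\frac nd.$$
As $\sqrt{7/32}-7/20>1/10$, the triangle inequality yields $\mathbb E\|\phi(S_n')-\phi(S_n)\|_{\rm HS}^2\ge n/(100d)$. Hence some standard basis vector $x$ satisfies
$$\|(\phi(S_n')-\phi(S_n))x\|_{\rm rms}\ge\frac1{10\sqrt d}.$$
Take $g=3/4+b\phi$ with $b=\min\{LA_2/2,1/(4\theta)\}$. Then
$$\|(g(S_n')-g(S_n))x\|_{\rm rms}\ge\min\Big\{\frac{LA_2}{20\sqrt d},\frac1{400}\Big\}.$$
Since $\varepsilon+d^{-1/2}\le25/\sqrt d$, the theorem follows. ∎
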